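# Match Arity in H-RASP: A Strict Hierarchy and a Simulation Without Reciprocals

Claude

*Autonomous unpublished manuscript*

## Abstract

H-RASP is a recent logic for predicting length generalization in Transformers, linear RNNs and their hybrids. To avoid a reciprocal activation, it restricts the match operation of C\*-RASP to one token at a time, and it was left open whether the full operation can be recovered. We determine what the restriction costs and show how to remove it.

Matches on $K$ tokens form a strict hierarchy, even if programs may apply arbitrary causal computations to their own intermediate values. Moreover, H-RASP cannot define Unique Copy, one of its motivating examples. On inputs of length at most $n$, replacing a $k$-token match by $K$-token matches ($K<k$ fixed) takes $n^{1-K/k}$ operations in the worst case, up to logarithmic factors.

These limits belong to the logic alone. Assume a start symbol, rounded attention scores and exponentials, and exact head outputs. Then Transformers with absolute positions realize all of C\*-RASP[local], and hybrids realize H-RASP with matches of any arity, using only ReLU and Heaviside activations and a bounded regularizer.

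## 1 Introduction

Counting logics let one argue for length generalization by writing a short program. C-RASP does this for Transformers over a finite alphabet (Yang & Chiang, 2024; Huang et al., 2025). C\*-RASP handles growing alphabets with a *match* operation, which counts the earlier positions whose neighboring tokens satisfy $K$ equalities with the tokens near the current position (Sarrof et al., 2026). We call $K$ the *arity*.

Anonymous (2026) add finite-monoid products and obtain H-RASP, which also covers linear RNNs (LRNNs) and Hybrid models. They keep only arity 1, because the known simulation of general matches uses the activation $1/x$. They argue that the smaller logic still captures induction heads, and ask whether the full logic can be recovered without that activation (their Appendix A.1.4).

We settle both points.

- **Arity cannot be replaced by recurrence.** Arity $K$ cannot test whether the last $K+1$ tokens have appeared together before, whatever recurrent operations on program values are added (Theorem 1). At arity 1, Unique Copy up to length $n$ needs $\Theta(\log n)$ matches (Theorem 2). Two of the task classifications in Anonymous (2026) are therefore incorrect.
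- **The cost of lowering arity has a sharp exponent.** Going from arity $k$ to arity $K$ costs $n^{1-K/k}$ operations, with upper and lower bounds that agree up to logarithmic factors (Theorem 3).
- **The reciprocal is unnecessary.** In the arithmetic model in which the question was posed, ReLU and Heaviside suffice for every arity, and even for polynomial comparisons between counts (Theorem 4). The key step is that the difference of two attention heads performs a division.

## 2 Background & Preliminaries

### 2.1 Sequence Model Architectures

We use the formal model of Anonymous (2026, Appendices A.1 and B.2). Each layer adds its head outputs to the residual stream and then applies an MLP with ReLU and Heaviside units. A recurrent head computes $S_i=A_iS_{i-1}+B_i$ and outputs $S_i^\top q_i$. On an input of length $N$, a causal attention head with scores $a_{ij}$ uses weights proportional to $\exp(a_{ij}\log N)$.

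Scores and exponentials are rounded to the nearest number with a fixed number of fractional bits. All other arithmetic is exact. Transformers have absolute positional embeddings and Hybrid models have none. A model receives a nonempty word preceded by a start symbol at position 0.

The learning frameworks use a family of models indexed by $n$, which bounds both length and vocabulary. Width may grow with $n$. A family lies in the hypothesis class and has a **bounded regularizer** if the following hold uniformly in $n$.

1. Depth, number of heads and precision are bounded.
2. Embeddings and biases have bounded norm. Score, value and unembedding matrices have bounded operator norm. MLP and recurrent parameters have bounded Frobenius norm.
3. The *product functions*, which are inner products of parameter vectors through chains of weight matrices, are translation invariant and local. Between two positions, or two tokens of the growing alphabet, they depend only on the index difference and vanish beyond a fixed distance. All other product functions involving a position or such a token vanish.

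### 2.2 H-RASP with Bounded Arity

The alphabet is $\Sigma\cup\mathcal C$, where $\Sigma$ is finite and contains a separator $\#$, and $\mathcal C=\{c_1,c_2,\dots\}$. Write $t_i=a$ if the $i$-th symbol is $c_a$. If that symbol is in $\Sigma$, or if $i<1$, then $t_i$ is undefined. An equality with an undefined side is false.

**Definition 1 (Programs).** A program is a finite sequence of operations. Each assigns a value to every position and may use earlier operations. The operations are:

- tests for symbols of $\Sigma$, periodic predicates, the constants $\top$ and $1$, Boolean connectives, addition, subtraction, comparisons and conditionals;
- prefix counts $\#[j\le i]\,P(j)$ and local counts $\#[j=i-\delta]\,P(j)$;
- prefix products, in a finite monoid $M$, of elements chosen by Boolean values, and membership tests on these products;
- **matches** of arity $K$,
$$\#\Big[j\le i,\ \bigwedge_{r=1}^{K} t_{j-\delta_r}=t_{i-\gamma_r}+\tau_r\Big]\,P(j),$$
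with offsets $\delta_r,\gamma_r\ge0$ and shifts $\tau_r\in\mathbb Z$.

The program accepts if its last Boolean operation is true at the last position.

The *key* of a match at $j$ is $(t_{j-\delta_r})_r$, and its *query* at $i$ is $(t_{i-\gamma_r}+\tau_r)_r$. Let H-RASP$_K$ allow matches of arity at most $K$, where $K\ge1$. Then H-RASP is H-RASP$_1$. Programs of C\*-RASP[local] may have any arity but have no periodic or monoid operations.

The *size* of a program is its number of operations, with a prefix product counted $1+\lceil\log_2|M|\rceil$ times. Offsets and shifts are free.

**Definition 2 (Blind operations).** An operation is *blind* if its value at $i$ is determined by the values of earlier operations at positions $1,\dots,i$, together with the symbols at those positions after all tokens of $\mathcal C$ are masked.

Every operation other than a match is blind. So is any recurrence over program values, linear or not, with unlimited memory and precision.

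**Tasks.** $\mathrm{REPEAT}_k$ consists of the words whose last $k$ symbols lie in $\mathcal C$ and also occur consecutively at an earlier place. One match of arity $k$ defines it. The case $k=1$ is the language that Anonymous (2026) use to separate attention from LRNNs. The case $k=2$ checks the prediction of an induction head.

*Unique Copy* asks whether the input is $x\#x$ for a word $x$ of distinct tokens from $\mathcal C$. Arity 2 suffices: check that the first half has no repetition, that the halves have the same length and first token, and that every bigram of the second half occurs in the first.

## 3 Theoretical Results

### 3.1 The Arity Hierarchy

**Theorem 1 (Strict hierarchy).** *For every $K\ge1$, no program of arity $K$ defines $\mathrm{REPEAT}_{K+1}$, even if it may use arbitrary blind operations.*

The proof lists all $(K+1)$-ary relations on $m$ elements in one prefix, each with its own tokens. Two of them give the same answers to all matches. Since both are in the same prefix, recurrent memory cannot help a later query tell them apart. See Appendix A.1.

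The hard inputs here repeat tokens many times. At arity 1, the logic fails even when each token occurs only twice.

**Theorem 2 (Unique Copy).** *A program with $h$ matches of arity 1 and arbitrary blind operations errs on a Unique Copy instance of length $O((h+1)4^h)$. Conversely, for each $n\ge2$, an H-RASP program of size $O(\log n)$ is correct on all inputs of length at most $n$.*

The proof is in Appendix A.2. The lower bound is unaffected by a fixed word over $\Sigma$ at the front of the input. It therefore also applies to the Unique Suffix Copy task of Anonymous (2026), by using a single marker that points to the first token after it.

Their Tables 4 and 5 place both tasks in H-RASP, and neither belongs to it. The program they display for Unique Copy uses two equalities in one match.

### 3.2 The Cost of Lowering Arity

We return to the operations of Definition 1 and allow the program to depend on the maximum length.

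**Theorem 3 (Size and length).** *Fix $k>K\ge1$ and let $n$ be sufficiently large. Implied constants depend only on $k$.*

1. *There is a distribution on inputs of length at most $n$ on which every H-RASP$_K$ program of size $s$ decides $\mathrm{REPEAT}_k$ with probability at most*
$$\frac12+O\!\left(\sqrt{\frac{s\log n}{n^{1-K/k}}}\right).$$
*In particular, correctness up to length $n$ requires $s=\Omega(n^{1-K/k}/\log n)$.*
2. *Every H-RASP$_k$ program of size $s$ agrees, on all inputs of length at most $n$, with an H-RASP$_K$ program of size $O(s\,n^{1-K/k}\log n)$.*

Part 1 is a communication bound: a prefix that uses $m$ tokens is visible to the rest of the input only through about $m^K$ counts per operation. Part 2 removes keys in rounds, and Shearer's inequality bounds the number of rounds. Both are proved in Appendix A.3, together with two consequences.

For $\varphi:\{0,1\}^k\to\mathbb Z$, define the similarity-weighted count
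$$N_\varphi(i)=\sum_{j\le i}\varphi\big([t_j=t_i],\,[t_{j-1}=t_{i-1}],\dots,[t_{j-k+1}=t_{i-k+1}]\big).$$

**Corollary 1 (Arity equals degree).** *Let $d$ be the degree of $\varphi$ as a multilinear polynomial. An H-RASP$_K$ program computes $N_\varphi$ if and only if $d\le K$. If $d>K$, the least size that works up to length $n$ is $n^{1-K/d}$ up to logarithmic factors, with constants depending on $\varphi$.*

**Corollary 2.** *No H-RASP$_K$ program*

1. *decides $\mathrm{REPEAT}_{K+1}$ with a chain of thought of any length, under the output rules of Kraus et al. (2026) and with no signposts added to the input; or*
2. *verifies plans, in the variable-universe encoding of Sarrof et al. (2026), for a delete-free domain with a predicate of arity $K+1$ and arbitrary initial states.*

Anonymous (2026, Remark 1) observe that the proof of the plan verification theorem of Sarrof et al. breaks at arity 1. Part 2 shows that the statement itself fails there.

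### 3.3 Transformers and Hybrid Models Without Reciprocals

**Theorem 4 (Simulation).** *Work in the model of Section 2.1. Take a program of any arity, which may also multiply integer values pointwise.*

1. *If it has no periodic or monoid operations, there are Transformers $T_n$ with bounded regularizer that agree with it on all inputs over $\Sigma\cup\{c_1,\dots,c_n\}$ of total length at most $n$, at every positional offset.*
2. *In general, there are Hybrid models $\Pi_n$ with bounded regularizer that agree with it on all these inputs.*

*The only MLP activations used are ReLU and Heaviside.*

*Proof idea.* Let $J$ be the set of earlier positions that match the query at $i$. Let $u$ be a scalar feature that vanishes at the start symbol. One head averages $u$ over $J\cup\{i\}$, and another averages it over $J\cup\{0\}$. Their difference is
$$\frac{u(i)+\sum_{j\in J}u(j)}{|J|+1}-\frac{\sum_{j\in J}u(j)}{|J|+1}=\frac{u(i)}{|J|+1}.$$
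So attention can divide a local value by one plus a match count. A polynomial inequality among such quantities keeps its sign when divided by a sufficiently large monomial, and it then involves only products of reciprocals. The counts themselves never need to be stored. The full proof is in Appendix A.4.

The generalization guarantees of Sarrof et al. (2026, Theorem 3.2) and Anonymous (2026, Corollary 1) have two steps. The first compiles a program into a family with bounded regularizer. The second shows that the idealized learner converges when such a family exists. Theorem 4 is the first step, for every arity and without $1/x$. We do not reprove the second, and none of our theorems depends on it.

## 4 Discussion

**Related Work:** Communication lower bounds for recall (Arora et al., 2024; Jelassi et al., 2024) limit the recurrent state. They do not cover matches, whose memory grows with the vocabulary. Our bound in Theorem 3 measures this additional memory and then applies the standard Index argument (Kremer et al., 1999).

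Arity hierarchies are classical for generalized quantifiers (Hella, 1996), and repetition tests have been studied on data words (Demri et al., 2016). The exchange of two indistinguishable tokens in Theorem 2 is close to an argument of Bojańczyk & Lasota (2012, Theorem 6) for class automata. Our lower bounds must also handle nested counting, and Theorems 1 and 2 allow arbitrary recurrence.

The closest construction is that of Sälzer et al. (2026). They decide polynomial inequalities among letter counts with unmasked attention, also by rescaling with a positive denominator. Their multiplication step needs every position to hold the same operand. Ours is causal, and the operand may depend on the query.

Obtaining $1/(\text{count}+1)$ from a start symbol is due to Weiss et al. (2021). Subtraction of attention maps is used for a different purpose by Ye et al. (2025). Lemma 2 below is a version of the known simulation of hard attention by scaled softmax (Yang et al., 2024). The quadratic lookup score in the hybrid construction is standard.

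**Limitations & Future Work:** Theorems 1–3 concern programs. They do not predict that neural models fail on these tasks, and Theorem 4 shows that the models can represent them. A gap of $\log^2 n$ remains in Theorem 3.

Theorem 4 needs exact head outputs. This is the convention of the formal appendices of Anonymous (2026), where the question is asked. Their Section 2.1 instead describes rounded head outputs, and we make no claim for that variant. Our hybrids also use unnormalized counters, which the regularizer permits. We do not study gradient descent.

## 5 Conclusion

Restricting matches to one token removes bigram recall, Unique Copy and plan verification from H-RASP, and no recurrent operation on program values restores the first two. In the formal model considered here, the restriction can be dropped without adding any activation function.

## A Main Proofs

In the lower bounds of A.1 and A.2 we use only tokens whose indices are multiples of $T+1$, where $T$ bounds all $|\tau_r|$ in the program. A match with a nonzero shift is then identically zero, so we may assume that all shifts are zero.

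### A.1 The Arity Hierarchy

**Proof of Theorem 1.** Put $k=K+1$. Suppose the program has $h$ matches, and let $W\ge1$ bound their offsets.

Fix $m$. For each $Y\subseteq[m]^k$, reserve $m$ tokens, disjoint from those of every other set. For a tuple $z$ over $[m]$, let $z^Y$ be $z$ written in the tokens of $Y$. Let $u$ be the concatenation of the blocks $y^Y\#^W$ over all $Y$ and all $y\in Y$. Then, for $x\in[m]^k$,
$$u\,x^Y\in\mathrm{REPEAT}_k\iff x\in Y.$$

Run the program on $u$. The *signature* of $Y$ records, for each match and each tuple $z$ over $[m]$ of that match's arity, the number of positions of $u$ that satisfy the match's predicate $P$ and have key $z^Y$.

A token occurs at most $km^k$ times, so each recorded number is at most $km^k$. There are therefore at most $(km^k+1)^{hm^K}$ signatures. For large $m$ this is less than $2^{m^k}$. Choose different sets $Y,Y'$ with the same signature, named so that there is some $x\in Y\setminus Y'$.

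We show by induction on the operations that all values agree on $ux^Y$ and $ux^{Y'}$. They agree at positions of $u$ by causality. Blind operations agree by the induction hypothesis.

Now consider a match at one of the last $k$ positions. Its offsets cannot reach a token of $u$, because $u$ ends in $\#^W$. Either its query has an undefined entry in both words, and the count is zero, or the queries are $z^Y$ and $z^{Y'}$ for the same $z$. In the latter case:

- Positions of $u$ contribute equally, because the signatures agree.
- At each of the last $k$ positions, either both keys have an undefined entry or they spell the same tuple over $[m]$. The predicate $P$ agrees by induction. So these positions also contribute equally.

The program thus gives one answer on both words, although only $ux^Y$ is in the language. ∎

### A.2 Unique Copy

**Names.** The *name* of a token is the position of its first occurrence. On inputs of length at most $n$, names can be read with $O(\log n)$ operations of arity 1, as follows.

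The predicate $\mathrm{First}(i):=\big(\#[j\le i,\ t_j=t_i]\,\top=1\big)$ marks first occurrences. A prefix count gives the position $j$. Repeated doubling gives the powers of two, and greedy subtraction then gives the binary digits $\mathrm{Bit}_b(j)$. For any $\gamma$ and $\tau$, the predicate
$$\#[j\le i,\ t_j=t_{i-\gamma}+\tau]\,\big(\mathrm{First}(j)\wedge\mathrm{Bit}_b(j)\big)\ \ge\ 1 \tag{1}$$
is the $b$-th bit of the name of the token $t_{i-\gamma}+\tau$, provided that token occurs by position $i$. Otherwise all these bits are zero, which is not the name of any token.

**Proof of Theorem 2.** For the upper bound, assemble each name as an integer from its bits. Check that there is exactly one $\#$, at some position $D$, and that the length is $2D-1$. Then check that the name at $i$ equals $i$ for $i<D$, and equals $i-D$ for $i>D$.

For the lower bound, let match $o$ have offsets $\delta_o,\gamma_o$ and predicate $P_o$. Put $R=4^h+1$. Each match excludes at most $2R+1$ integers from the condition
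$$\big|\,D-|\gamma_o-\delta_o|\,\big|>R\quad\text{for all } o. \tag{2}$$
Hence (2) holds for some $D$ with $R+1\le D\le R+1+h(2R+1)$.

Take $w=x\#x$, where $x$ consists of $D-1$ distinct tokens. To each $a\in[R]$ assign the $2h$ bits $P_o(a+\delta_o)$ and $P_o(a+D+\delta_o)$, evaluated on $w$ and taken to be false beyond its end. Two indices $a\ne b$ receive the same bits. Form $w'$ by exchanging the tokens at positions $a+D$ and $b+D$.

We show by induction that all values agree on $w$ and $w'$. This is immediate for blind operations. Consider a match $o$ at position $i$, and put $p=i-\gamma_o$. If $t_p$ is undefined, the value is zero in both words. Otherwise let $p^*$ be the other position holding the same token. The value is
$$[\delta_o\le\gamma_o]\,P_o(p+\delta_o)+[p^*-p\le\gamma_o-\delta_o]\,P_o(p^*+\delta_o).$$

Passing to $w'$ can change $p^*$ only by exchanging $a$ with $b$, or $a+D$ with $b+D$. This preserves $P_o(p^*+\delta_o)$, by the induction hypothesis and the choice of $a,b$. It changes $p^*-p=\pm D$ by less than $R$, so by (2) it also preserves the second bracket.

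The program therefore gives the same answer on $w$ and $w'$, and errs on one of them. Their length is $2D-1=O((h+1)4^h)$. ∎

### A.3 The Cost of Lowering Arity

**Lemma 1 (Communication).** *Fix an H-RASP$_K$ program of size $s$. Alice holds a word $u$ of length $\ell$ whose tokens from $\mathcal C$ lie among $c_1,\dots,c_m$. Bob knows $\ell$ and holds a continuation of length at most $\lambda$. One message of*
$$O_K\big(s\,(m^K+\lambda)\log(\ell+m+1)\big)$$
*bits lets Bob evaluate every operation at each of his positions. If $\lambda$ is at least every offset in the program, the same message serves for continuations of any length.*

*Proof.* Alice evaluates the program on $u$ and sends the following.

- For each prefix count or prefix product, she sends its value at position $\ell$.
- For each local count with offset $\delta$, she sends the values $P(i-\delta)$ with $\ell<i\le\ell+\lambda$ and $i-\delta\le\ell$.
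- For each match, she sends the entries $t_{i-\delta_r}$ and $t_{i-\gamma_r}$ that lie in her word, for $\ell<i\le\ell+\lambda$. She also sends, for each of the at most $m^K$ possible keys, the number of her positions that have this key and satisfy $P$.

Bob evaluates the operations in order. For a match, he looks up Alice's contribution and adds his own. If $\lambda$ bounds all offsets, then no offset reaches Alice's word from beyond position $\ell+\lambda$. ∎

**Proof of Theorem 3(1).** Let $m$ be the largest integer with $(k+1)m^k+k\le n$. Identify $[m]$ with $\{c_1,\dots,c_m\}$. For $Y\subseteq[m]^k$, form $u_Y$ by going through all $y\in[m]^k$, writing $y\#$ if $y\in Y$ and $\#^{k+1}$ otherwise. For $x\in[m]^k$, we have $u_Yx\in\mathrm{REPEAT}_k$ exactly when $x\in Y$.

Choose $Y$ and $x$ independently and uniformly. By Lemma 1, the program's answer is determined by $x$ and a message of $b=O(sm^K\log n)$ bits that depends only on $Y$. Suppose the success probability is $\frac12+\eta$ with $\eta\ge0$. Let $H_2$ denote binary entropy. Subadditivity, Fano's inequality and concavity give
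$$m^k-b\ \le\ H(Y\mid\text{message})\ \le\ m^k\,H_2\!\left(\tfrac12+\eta\right)\ \le\ m^k(1-2\eta^2).$$
Thus $\eta^2\le b/(2m^k)$. Since $m=\Theta(n^{1/k})$, the claim follows. ∎

**Proof of Theorem 3(2).** It suffices to replace one match of arity $k$. Matches of intermediate arity are treated in the same way at lower cost. Let the match have predicate $P$, key $\kappa(j)$ and query $q(i)$.

For $x\in\{\kappa,q\}$, a set $F\subseteq[k]$ of size $K$, and a predicate $U$, put
$$\mathrm{Match}_F[x,U](i)=\#\big\{j\le i:\ U(j)\text{ and }\kappa(j)|_F=x(i)|_F\big\}.$$
This is a match of arity $K$.

Use (1) to compute the vector $\nu_x(i)$ of all name bits of all entries of $x(i)$. If $j\le i$ and $\kappa(j)$ is fully defined, then $\kappa(j)=x(i)$ exactly when $\nu_\kappa(j)=\nu_x(i)$.

Let $U_0(j)$ say that $P(j)$ holds and $\kappa(j)$ is fully defined. In round $\rho=1,2,\dots$, take $F=F_\rho=\{\rho,\dots,\rho+K-1\}$, with indices modulo $k$, and define
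$$
\begin{aligned}
\mathrm{Rep}_\rho&:=U_{\rho-1}\wedge\big(\mathrm{Match}_F[\kappa,U_{\rho-1}]=1\big),\\
\mathrm{Hit}^x_\rho&:=\big(\mathrm{Match}_F[x,\mathrm{Rep}_\rho]=1\big)\wedge\bigwedge_{\beta}\Big(\big(\mathrm{Match}_F[x,\mathrm{Rep}_\rho\wedge\nu_{\kappa,\beta}]=1\big)\leftrightarrow\nu_{x,\beta}\Big),\\
\mathrm{Out}_\rho&:=U_{\rho-1}\wedge\mathrm{Hit}^\kappa_\rho,\\
U_\rho&:=U_{\rho-1}\wedge\neg\mathrm{Out}_\rho.
\end{aligned}
$$
Here $\beta$ ranges over the $O(\log n)$ name bits. Each round has size $O(\log n)$.

*Correctness.* The predicate $\mathrm{Rep}_\rho$ selects one representative for each $F$-projection occurring in $U_{\rho-1}$, namely its earliest position. So $\mathrm{Hit}^x_\rho(i)$ says that some representative $j\le i$ has $\kappa(j)=x(i)$.

It follows that $\mathrm{Out}_\rho$ consists of all positions of $U_{\rho-1}$ whose key is the key of a representative. Within $\mathrm{Out}_\rho$, the $F$-projection determines the whole key. Hence the number of positions $j\le i$ in $\mathrm{Out}_\rho$ with $\kappa(j)=q(i)$ is
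$$\mathrm{Hit}^q_\rho(i)\ ?\ \mathrm{Match}_F[q,\mathrm{Out}_\rho](i)\ :\ 0.$$
Once $U_\rho$ is empty, the sum of these terms over the rounds equals the original match count.

*Number of rounds.* Let $A_\rho$ be the set of distinct keys in $U_\rho$. Round $\rho$ removes one key for each $F_\rho$-projection of $A_{\rho-1}$.

Shearer's inequality (Chung et al., 1986) states that if every coordinate lies in at least $K$ of the sets $F_1,\dots,F_k$, then every finite set $A$ of $k$-tuples satisfies $|A|^K\le\prod_{r=1}^k\big|A|_{F_r}\big|$. The sets used in any $k$ consecutive rounds have this property.

Apply the inequality to $A_{\rho+k}$. One of its projections has size at least $|A_{\rho+k}|^{K/k}$. Since $A_{\rho+k}$ is contained in all earlier key sets,
$$|A_\rho|-|A_{\rho+k}|\ \ge\ |A_{\rho+k}|^{K/k}.$$
So the number of keys falls from at most $a$ to at most $a/2$ within $k\big((a/2)^{1-K/k}+1\big)$ rounds. Summing over $a=n,n/2,\dots$ shows that $O(n^{1-K/k})$ rounds empty $U_\rho$ on every input of length at most $n$. ∎

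**Proof of Corollary 1.** Expand $\varphi(e)=\sum_S a_S\prod_{r\in S}e_r$, where $S\subseteq\{0,\dots,k-1\}$ and the $a_S$ are integers. Then $N_\varphi=\sum_Sa_SN_S$, where $N_\emptyset(i)=i$ and every other $N_S$ is a match of arity $|S|$. This proves the upper bounds, using Theorem 3(2) when $d>K$.

For the lower bound, choose $S$ with $|S|=d>K$ and $a_S\ne0$. Give each $r\in S$ its own set of $m$ tokens. Encode $y\in[m]^S$ by a block of length $k$. For $r\in S$, the symbol at distance $r$ from the block's end encodes $y_r$. All other symbols are $\#$. Build $u_Yx$ from these blocks as in Theorem 3(1).

At the last position, $N_S=1+[x\in Y]$, and $N_{S'}=0$ whenever $S'\not\subseteq S$. For nonempty $S'\subsetneq S$, the value $N_{S'}$ is one plus the number of elements of $Y$ that agree with $x$ on $S'$. Alice can send all these numbers in $O(m^{d-1}\log m)$ bits.

Together with the message of Lemma 1, they let Bob recover $[x\in Y]$ from $N_\varphi$ for every $x$. Therefore
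$$m^d=O\big((sm^K+m^{d-1})\log m\big).$$
Taking $m=\Theta(n^{1/d})$ gives $s=\Omega(n^{1-K/d}/\log n)$. ∎

**Proof of Corollary 2.** Put $k=K+1$.

Under the output rules of Kraus et al., a program's predicates choose either a symbol of a finite alphabet or a token at a fixed distance back, shifted by at most one. Let Alice append a fixed number of final symbols of $u_Y$ to her message. By the last sentence of Lemma 1, Bob can then generate the entire chain of thought on $u_Yx$, for every $x$. So $O(m^K\log m)$ bits determine $Y\subseteq[m]^k$, which is impossible for large $m$.

For planning, let the initial state list a relation $Y\subseteq[m]^k$, let the plan be empty, and let the goal be one atom $x$. The plan is valid exactly when $x\in Y$. Alice holds the initial state and also sends its length. The same contradiction follows. ∎

### A.4 Simulation Without Reciprocals

We first build models with *averaging hard attention*, which averages uniformly over the positions of maximum score. The next lemma converts them to the model of Section 2.1.

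**Lemma 2.** *Consider a family of hard-attention models of bounded depth and head count, whose weight matrices have bounded operator norm. Suppose there is a constant $c$ such that, on every input of length $N\ge2$:*

1. *all scores are integers, and each query has a nonnegative maximum score;*
2. *all activations have norm at most $N^c$;*
3. *every Heaviside input has absolute value at least $N^{-c}$;*
4. *each recurrent head either multiplies two scalar coordinates at the current position, or reads only coordinates holding constants, input flags or Heaviside outputs.*

*Then there is an integer $\Lambda$ such that multiplying all scores by $\Lambda$ and using rounded softmax preserves every Heaviside output.*

*Proof.* We compare the two computations one sublayer at a time. All implied constants are independent of $\Lambda$, $N$ and the member of the family.

Suppose the input error of an attention head is at most $\varepsilon\le1$. Its scaled scores then have error at most $\eta=\Lambda N^{O(1)}\varepsilon$. This remains true after rounding, because the ideal scores are integers and rounding to nearest at most doubles the distance to an integer.

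Assume $\eta\log N\le1$. Let $a\ge0$ be the maximum ideal score before scaling. A maximizing position has weight $N^{\Lambda a}(1+O(\eta\log N))$. This also survives rounding, since $N^{\Lambda a}$ is an integer. Every other position has weight $O(N^{\Lambda(a-1)})$, since rounding at most doubles a positive number.

The attention distribution is therefore within $O(\eta\log N+N^{1-\Lambda})$ of the hard one in $\ell_1$. The output error is at most $N^{O(1)}(\Lambda\varepsilon+N^{-\Lambda})$.

Linear maps, ReLU units and multiplications increase errors by a factor of at most $N^{O(1)}$. A Heaviside unit is exact if its input error is below $N^{-c}$. The remaining recurrent heads then receive exact inputs.

By induction, all errors are at most $(\Lambda N)^bN^{-\Lambda}$ for a constant $b$, as long as the smallness conditions above hold. For every fixed $b'$, the quantity $\sup_{N\ge2}(\Lambda N)^{b'}N^{-\Lambda}$ tends to zero as $\Lambda\to\infty$. So one $\Lambda$ satisfies all the conditions for all $N$. ∎

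**Proof of Theorem 4.** The residual stream has a fixed number of scalar registers and a fixed number of blocks of $n$ coordinates. The token $c_a$ is embedded as $e_a$ in the first block. Each symbol of $\Sigma$, and the start symbol, sets its own scalar flag. In a Transformer, positions are one-hot vectors in a separate block. The first MLP writes a constant 1.

Every step writes to fresh coordinates. We store each Boolean operation as a Heaviside output in $\{0,1\}$, equal to zero at position 0. Boolean connectives use half-integer thresholds. Integer-valued operations are not stored.

*Step 1: offsets.* In a Transformer, the score $2[j=i-\delta]+[j=0]$ selects the single position $\max(i-\delta,0)$.

In a hybrid, a recurrent head with transition 1 and input $[i\ge1]$ computes $i$. A recurrent head with transition 0 outputs $B_iq_i$, so it can multiply two registers and in particular compute $i^2$. The score $2(i-\delta)j-j^2$ then selects $\max(i-\delta,0)$. Its maximum is nonnegative because $j=0$ has score zero.

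Copying a Boolean register with this head gives a local count. Copying the token block gives $E_\delta(i)=e_{t_{i-\delta}}$, or zero if $t_{i-\delta}$ is undefined. Each equality of a match is now a bilinear form,
$$\mathrm{eq}_r(i,j)=E_{\delta_r}(j)^\top Z_{\tau_r}E_{\gamma_r}(i),$$
where $Z_\tau$ has entry 1 at each index pair $(a+\tau,a)$ and zeros elsewhere.

Regard a prefix count as a match of arity zero. For a match of arity $K$, put
$$g(i,j)=P(j)+\sum_{r=1}^K\mathrm{eq}_r(i,j).$$
Position $j$ is counted exactly when $g(i,j)=K+1$. Also $g(i,0)=0$.

*Step 2: division in a Transformer.* Put
$$J(i)=\{1\le j<i:\ g(i,j)=K+1\},\qquad D(i)=|J(i)|+1.$$
The match count equals $D(i)-1+[g(i,i)=K+1]$.

First we compute $g(i,i)$. Take a head with score $2\,\mathrm{eq}_r(i,j)+2[j=i]+3[j=0]$ and value $[j\ge1]$. It selects $i$ if $\mathrm{eq}_r(i,i)=1$, and position 0 otherwise. So its output is $\mathrm{eq}_r(i,i)$. From these outputs and $P(i)$ we obtain the flags
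$$f_d(i)=[\,i\ge1\text{ and }g(i,i)=d\,],\qquad 0\le d\le K+1.$$

Now let $u$ be a register with values in $[0,1]$ and $u(0)=0$. Use the following heads, all with value $u(j)$.

| Output | Score | Maximizing set, for $i\ge1$ |
|---|---|---|
| $\alpha$ | $g(i,j)+(K+1)[j=0]-[j=i]$ | $J(i)\cup\{0\}$ |
| $\beta_d$, for $0\le d\le K+1$ | $g(i,j)+(K+1-d)[j=i]$ | $J(i)\cup\{i\}$, if $f_d(i)=1$ |

Every head has a nonnegative maximum score and an output in $[0,1]$. If $f_d(i)=1$, both listed sets have $D(i)$ elements, so $\beta_d-\alpha=u(i)/D(i)$. If $f_d(i)=0$, then $\beta_d-\alpha-1\le0$. Hence
$$u'(i)=\sum_{d=0}^{K+1}\mathrm{ReLU}\big(\beta_d(i)-\alpha(i)-1+f_d(i)\big)$$
equals $u(i)/D(i)$ for $i\ge1$, and is zero at position 0.

The register $u'$ again satisfies the assumptions on $u$. Starting from $u=[i\ge1]$ and repeating this step, we obtain any fixed monomial in $1/D_1,\dots,1/D_p$, where $D_1,\dots,D_p$ belong to different matches.

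*Step 2 in a hybrid.* Here let $D(i)$ be one plus the match count. A head with score $g(i,j)+(K+1)[j=0]$ and value $[j=0]$ outputs $1/D(i)$. Recurrent heads with transition 0 multiply these values to give the same monomials.

*Step 3: comparisons.* Expand both sides of a comparison down to prefix counts, matches and local counts. All Boolean operations that these use have already been simulated.

Fix a truth assignment to the finitely many conditions, local counts and flags $f_d$ involved. The comparison then reads $G(D_1,\dots,D_p)\ge0$ for a fixed integer polynomial $G$. Let $e$ bound its degree in each variable. The quantity
$$\frac{2G(D_1,\dots,D_p)+1}{D_1^e\cdots D_p^e}$$
is an integer combination of monomials in the $1/D_r$, so Step 2 computes it. It is positive exactly when $G\ge0$. Its numerator is an odd integer and $1\le D_r\le N$, so its absolute value is at least $N^{-pe}$.

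Apply a Heaviside unit, subtracting a large constant times the start flag so that position 0 gets output zero with a margin. Do this for every truth assignment, and select the correct result with Boolean gates.

*Step 4: monoid operations in a hybrid.* We use the construction of Anonymous (2026, Theorem 1). The state is a one-hot vector indexed by $M$, initialized to the identity at the start symbol. Boolean registers select the matrix of right multiplication by the current element. Its rank is at most the constant $|M|$, so it is an admissible transition. Membership is a linear readout followed by a threshold. Periodic predicates use cyclic groups.

*Step 5: softmax and the regularizer.* Steps 1–4 satisfy the hypotheses of Lemma 2. We therefore obtain rounded-softmax models with the same Boolean outputs. The unembedding reads the final Boolean register.

Depth, head count and $\Lambda$ depend only on the program. All weights are bounded half-integers. MLPs and recurrent heads touch only the fixed set of scalar registers, so their Frobenius norms are bounded. Value matrices move scalars to scalars or copy a token block identically. Score matrices pair scalars with scalars, and pair blocks of the same kind through a bounded number of matrices $Z_\tau$. All operator norms are therefore bounded.

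No weight matrix connects a block to a scalar register, or the position block to a token block. A product function between two positions, or two tokens of $\mathcal C$, is a fixed combination of finitely many diagonals. Every other product function involving a position or such a token is zero. This verifies all three conditions of Section 2.1. Finally, positions enter the Transformer only through their differences, so its output is the same at every positional offset. ∎
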